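# Limits of improved doubly robust estimation in evaluating individualized treatment rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Individualized treatment rules (ITRs) are often compared through doubly robust estimators of their values. Under a correct propensity score, the improved estimator of Pan and Zhao (2021) has, at each rule, the smallest variance that a possibly misspecified outcome model allows. It is refitted for every rule, and its fitting criterion can be nonconvex when the model is nonlinear. We prove lower bounds that explain both features.

First, we consider regular estimators whose nuisance parameters are the unique root of finitely many estimating equations. The number of parameters needed for this variance guarantee, over all bounded outcomes, is exactly the dimension of the span of the differences between augmentation terms. For bounded covariates with infinite support, this number is infinite for a logistic model at a single rule, and for an intercept-only model over all linear rules.

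Second, we construct randomized trials with binary outcomes and many covariates in which polynomially many such parameters lose all the benefit of logistic adjustment, or lose an arbitrarily large variance factor over linear rules. If learning parity with noise is subexponentially hard, essentially the same losses hold for every polynomial-time estimator in the first case, and for every polynomial-time estimator that is additive across rules in the second.

**Keywords:** Double robustness; Estimating equations; Individualized treatment rule; Lower bound; Model misspecification

## 1 Introduction

An individualized treatment rule (ITR) assigns treatment on the basis of a patient's covariates, and its value is the mean outcome that would result if everyone followed it. Rules can be derived from a regression model for the outcome (Qian and Murphy, 2011) or chosen by comparing estimated values (Zhao et al., 2012; Zhang et al., 2012). The second approach commonly uses the augmented inverse-probability weighted estimator (AIPWE). This estimator is doubly robust (DR): its consistency needs only one of the propensity score and the outcome working model to be right.

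When only the propensity score is right, the variance of the AIPWE depends on how the outcome model is fitted. Rubin and van der Laan (2008) and Cao et al. (2009) chose the fit that minimizes this variance. Pan and Zhao (2021) brought the idea to ITRs, and obtained for each rule a DR estimator that is asymptotically as precise as the best AIPWE in the working model. We call any estimator with this variance guarantee *improved*. Related guarantees come from enlarging the propensity score model (Tan, 2006, 2010; Rotnitzky et al., 2012) or from linearly recalibrating one fitted regression (Cohen and Fogarty, 2024).

The construction of Pan and Zhao has two costs. Their nuisance parameter depends on the rule, so the model is refitted at each step of the search, and the objective is no longer the sum of patient-level scores that weighted classification requires. Moreover, their estimating equation is the first-order condition of a weighted least squares problem, which can be nonconvex for a logistic model. One might hope to remove both costs by adding a few nuisance parameters and using better equations. The works above give sufficient conditions only, and we know of no lower bound that addresses this question.

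This article makes two contributions. (1) For regular estimators whose nuisance parameters are the unique root of a finite system, we determine exactly how many parameters the improved property requires. For linear rules, or for a continuous nonpolynomial inverse link, nothing smaller than a saturated propensity score model suffices. (2) We construct trials in which the loss from using too few parameters is as large as that from not adjusting at all, or is an arbitrarily large factor. Under a cryptographic assumption, we extend the first bound to all polynomial-time estimators and the second to all additive ones.

Several tools are borrowed. That the laws sharing a root form a linear section of the model is the basis of elicitation complexity (Osband, 1985; Frongillo and Kash, 2021). That theory concerns the recovery of a prescribed functional, whereas an improved estimator need not recover the best coefficient or stay within the working model. Learning a misspecified halfspace or sigmoid is known to be hard (Kalai et al., 2008; Daniely, 2016; Diakonikolas et al., 2022; Tiegel, 2023), and we take the parity constructions from that literature and from Aspnes et al. (1994). Here they are used to bound the precision of an estimator that reports only a mean.

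Section 2 defines the class of estimators and gives two lemmas. Section 3 presents the exact count. Section 4 treats randomized trials with many covariates, and Section 5 concludes. Proofs are in the appendices.

## 2 Method

### 2.1 Background and preliminaries

The data are $n$ independent copies of $O=(X,A,Y)\sim P$, with covariates $X\in\mathbb R^k$, treatment $A\in\{-1,1\}$ and outcome $Y$. We assume consistency and no unmeasured confounding. Until Section 2.3, the propensity score $\pi(a,x)=P(A=a\mid X=x)$ is known and bounded away from zero.

Let $\mathcal D$ be a class of rules $d:\mathbb R^k\to\{-1,1\}$, let $Y(d)$ be the potential outcome under $d$, and let $V_P(d)=E\{Y(d)\}$. We write $1$ and $-1$ for the constant rules. Put $Q_P(x,a)=E(Y\mid X=x,A=a)$.

Fix a covariate law $\mu$. Let $\mathcal P_\mu$ be the set of laws with this covariate law, propensity score $\pi$ and bounded $Y$; the bound may vary with the law. Let $\mathcal P^{\rm b}_\mu$ be the subset with $Y\in\{0,1\}$ and $0<Q_P<1$. A working model is any family of functions $Q(x,a;\beta)$, each bounded on the support of $\mu$.

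Write $e(x)=\pi(1,x)$ and $W=I(A=1)-e(X)$, and define

$$
U_d=\frac{Y\,I\{A=d(X)\}}{\pi\{d(X),X\}},\qquad
u_{d,\beta}(x)=\frac{d(x)\,Q\{x,d(x);\beta\}}{\pi\{d(x),x\}} .
$$

Define $u_{d,P}$ in the same way from $Q_P$. Since $I\{A=d(X)\}-\pi\{d(X),X\}=d(X)W$, the AIPWE equals $\mathbb P_n\{U_d-Wu_{d,\beta}(X)\}$, where $\mathbb P_n$ is the sample mean.

Let $\langle u,v\rangle=\int e(1-e)uv\,d\mu$, with norm $\|\cdot\|$. Because $E(U_dW\mid X)=e(1-e)u_{d,P}$ and $E(W^2\mid X)=e(1-e)$, every $u\in L^2(\mu)$ satisfies

$$
\operatorname{Var}(U_d-Wu)=\sigma^2_{{\rm eff},P}(d)+\|u-u_{d,P}\|^2, \tag{1}
$$

where $\sigma^2_{{\rm eff},P}(d)=\operatorname{Var}(U_d-Wu_{d,P})$. Conditioning on $X$ and $Y(d)$ gives a second formula,

$$
\operatorname{Var}(U_d-Wu_{d,\beta})=\operatorname{Var}\{Y(d)\}
+E\left(\frac{1-\pi\{d(X),X\}}{\pi\{d(X),X\}}\,[Y(d)-Q\{X,d(X);\beta\}]^2\right). \tag{2}
$$

The benchmark of Pan and Zhao is

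$$
\sigma^2_{{\rm opt},P}(d)=\inf_\beta \operatorname{Var}(U_d-Wu_{d,\beta}).
$$

An estimator with asymptotic variance $\sigma^2_P(d)$ is *improved at* $(P,d)$ if $\sigma^2_P(d)\le\sigma^2_{{\rm opt},P}(d)$.

We use one standard fact (Robins et al., 1994; Tsiatis, 2006). In the model where only $\pi$ is known, an asymptotically linear estimator of $V_P(d)$ is regular if and only if its influence function is

$$
U_d-W\tilde u_{d,P}(X)-V_P(d)\quad\text{for some }\tilde u_{d,P}\in L^2(\mu). \tag{3}
$$

### 2.2 Estimators with finitely many nuisance parameters when the propensity score is fully specified

Many estimators solve $\mathbb P_n\psi(O;\hat\theta)=0$ and report $\hat V(d)=\mathbb P_nG_d(O;\hat\theta)$. We keep only the first-order consequences of this form. A family $\{\hat V(d):d\in\mathcal D\}$ *has $N$ nuisance parameters on* a set of laws $\mathcal P$ if there are functions $\psi(O;\theta)\in\mathbb R^N$ and $G_d(O;\theta)\in\mathbb R$, indexed by $\theta\in\Theta\subset\mathbb R^N$, such that the following hold for every $P\in\mathcal P$.

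**(C1)** There is exactly one $\theta_P\in\Theta$ at which $\psi(O;\theta_P)$ is integrable with mean zero.

**(C2)** Each $\hat V(d)$ is regular and asymptotically linear. Its influence function is $G_d(O;\theta_P)+c_{d,P}^\top\psi(O;\theta_P)-V_P(d)$ for some $c_{d,P}\in\mathbb R^N$.

Condition (C2) is what the usual Taylor expansion delivers. The functions $\psi$ and $G_d$ are otherwise arbitrary, and need have nothing to do with the working model.

Under the usual regularity conditions, the class contains the standard DR estimator and estimators with calibrated weights. It contains the estimators of Pan and Zhao for finitely many rules whenever their limiting equations have unique roots, with $\theta$ stacking the rule-specific coefficients. It also contains procedures that compute finitely many sample means in succession, such as a fixed number of Newton steps, because these define a triangular system.

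The quantity that governs $N$ is the dimension of

$$
\mathcal H=\operatorname{span}\{u_{d,\beta}-u_{d,\beta'}:\ d\in\mathcal D,\ \text{all }\beta,\beta'\}\subset L^2(\mu).
$$

Suppose first that $r=\dim\mathcal H$ is finite, with basis $b=(b_1,\dots,b_r)^\top$. We use the known device of an enlarged propensity score model (Robins et al., 1994; Tan, 2006; Rotnitzky et al., 2012). Let $\hat\lambda$ be the maximum likelihood estimator in the model $\operatorname{logit}\pi_\lambda(1,x)=\operatorname{logit}e(x)+\lambda^\top b(x)$. Fix any $\bar\beta$ and set

$$
\hat V(d)=\mathbb P_n\left(Q\{X,d(X);\bar\beta\}+\frac{I\{A=d(X)\}}{\pi_{\hat\lambda}\{d(X),X\}}\,[Y-Q\{X,d(X);\bar\beta\}]\right). \tag{4}
$$

**Lemma 1.** *The family (4) has $r$ nuisance parameters on $\mathcal P_\mu$ and is improved at every $(P,d)\in\mathcal P_\mu\times\mathcal D$.*

For the converse, we change the outcome regression in a direction that the estimating equations cannot detect. Fix a bounded function $Q_*(x,a)$, a constant $B>0$, and a $\{0,1\}$-valued function $\kappa(x,a)$ with $\kappa\{x,d(x)\}=1$ for all $d\in\mathcal D$.

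Call a bounded function $h(x)$ *admissible* if $|\kappa(x,a)\pi(a,x)h(x)|<B$ for both $a$ and all $x$ in the support of $\mu$. For such $h$, define $P_h\in\mathcal P_\mu$ by

$$
Y=Q_*(X,A)+B\xi,\qquad \xi\in\{-1,1\},\qquad
E(\xi\mid X,A)=\kappa(X,A)\,A\,\pi(A,X)\,h(X)/B. \tag{5}
$$

Thus $P_0$ corresponds to $h=0$. The factor $A\pi(A,X)$ makes the perturbation act identically on all rules:

$$
u_{d,P_h}=u_{d,P_0}+h\qquad(d\in\mathcal D). \tag{6}
$$

**Lemma 2.** *Suppose a family has $N$ nuisance parameters on a set containing all the laws $P_h$. Put $z_d=\tilde u_{d,P_0}-u_{d,P_0}$. There is a subspace $L\subset L^1(\mu)$ of dimension at most $N$ such that, whenever $h$ is admissible and $\langle h,\ell\rangle=0$ for all $\ell\in L$,*

$$
\sigma^2_{P_h}(d)\ \ge\ \sigma^2_{{\rm eff},P_h}(d)+\|h\|^2-2\langle z_d,h\rangle\qquad\text{for every } d\in\mathcal D. \tag{7}
$$

By (1) and (6), the first two terms on the right sum to the variance of the AIPWE that still uses $Q_*$. The last term can be made nonnegative by changing the sign of $h$. Keeping the root fixed is not enough for (7), because the estimator can also adapt through $c_{d,P}$. The proof in Appendix A blocks both routes with a total of $N$ linear constraints.

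### 2.3 Scenario where the propensity score is estimated

Suppose $\pi$ belongs to a smooth parametric model whose score at the truth is $Ws(X)$, with $s$ bounded. If the model is fitted by maximum likelihood, the influence function of the AIPWE is replaced by its residual after projection on this score (Pan and Zhao, 2021, Section 2.3). Their benchmark becomes

$$
\inf_{\beta,c}\ \operatorname{Var}\{U_d-W(u_{d,\beta}+c^\top s)\}. \tag{8}
$$

This is $\sigma^2_{{\rm opt},P}(d)$ for the enlarged working model $Q(x,a;\beta)+a\pi(a,x)c^\top s(x)$. An estimator that is regular in the parametric propensity model remains regular when $\pi$ is held fixed. The lower bounds below therefore carry over, with $\mathcal H$ replaced by $\mathcal H+\operatorname{span}(s)$ and with the propensity parameters counted in $N$.

## 3 Theoretical results

**Theorem 1.** (Exact number of nuisance parameters). *Fix $\mu$, $\pi$, $\mathcal D$ and the working model. There exists a family that has $N$ nuisance parameters on $\mathcal P_\mu$ and is improved at every $(P,d)\in\mathcal P_\mu\times\mathcal D$ if and only if*

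$$
N\ge\dim\mathcal H .
$$

The proof is in Appendix B. The count is set by the linear span of the model, which can be far larger than the number of its coefficients.

**Corollary 1.** *Let $\mu$ have bounded support consisting of $J\le\infty$ points. Then $\dim\mathcal H=J$ in each of the following cases.*

*(a) $\mathcal D=\{1\}$ and $Q(x,1;\beta)=F(\beta_0+\beta_1^\top x)$ for $\beta\in\mathbb R^{k+1}$, where $F$ is continuous and is not a polynomial.*

*(b) $\mathcal D$ consists of all linear rules $\operatorname{sign}(\eta_0+\eta_1^\top x)$, and the working model contains all constant functions.*

**Remark 1.** With $k$ binary covariates of full support, both cases require $2^k$ parameters, the size of the saturated propensity score model. With a continuous covariate, no finite number suffices. A polynomial $F$ gives $\dim\mathcal H<\infty$, so when $J=\infty$, part (a) identifies exactly the continuous inverse links for which a finite system exists. Part (b) shows that the rule-dependent coefficient of Pan and Zhao cannot then be replaced by any finite parameter that is shared by all rules and satisfies (C1) and (C2).

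**Remark 2.** The lower bound does not assume double robustness, and for a single rule that property costs nothing extra. Enlarge the working model to its affine hull, which is linear in $r$ coefficients, and apply the weighted least squares estimator of Pan and Zhao.

For several rules and a linear working model with $p$ linearly independent regressors, $r+p$ parameters suffice: replace $\bar\beta$ in (4) by the least squares estimate. If the propensity score is right, the mean of the summand at $\lambda=0$ is free of $\bar\beta$, so the proof of Lemma 1 is unchanged. If the outcome model is right, the summand has mean $V_P(d)$ whatever the limit of $\hat\lambda$.

The proof of Theorem 1 uses outcomes with a wide range. The obstruction persists when a logistic model is applied only to binary outcomes.

**Theorem 2.** (Binary outcome and one covariate). *Let $e\equiv\rho\in(0,1)$, $\mathcal D=\{1\}$ and $Q(x,1;\beta)=\operatorname{expit}(\beta_0+\beta_1x)$ for $\beta\in\mathbb R^2$. For every finite $J$ there is a law $\mu$ on $J$ points of $[0,1]$ such that no estimator with fewer than $J$ nuisance parameters on $\mathcal P^{\rm b}_\mu$ is improved throughout $\mathcal P^{\rm b}_\mu$.*

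**Remark 3.** Take $J=3$ in the proof and a perturbation orthogonal to $1$ and $X$. This gives a law at which $\beta=0$ solves the limiting equation of Pan and Zhao (their equation (5)) without minimizing the variance. For nonlinear models their coefficient must therefore be understood as a global minimizer. Theorem 2 shows that no uniquely solvable system of fixed size can take the place of that minimization for all covariate laws.

## 4 Application to randomized trials with many covariates

We now ask how much precision is lost with too few parameters. There are two settings, both with binary outcomes.

* **Logistic setting.** Here $e\equiv\rho\in(0,1)$, $\mathcal D=\{1\}$ and $Q(x,1;\beta)=\operatorname{expit}(\beta_0+\beta_1^\top x)$ for $\beta\in\mathbb R^{k+1}$.
* **Linear-rule setting.** Here $e\equiv1/2$, $\mathcal D$ consists of all linear rules, and $Q(x,a;\beta)=\beta\in\mathbb R$. The weighted least squares estimator of Pan and Zhao is then the mean outcome among patients with $A=d(X)$.

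Fix $0<\epsilon<1/12$. Let $Z$ be uniform on $\{-1,1\}^m$ and put $D=\lceil\{2m\log(2/\epsilon)\}^{1/2}\rceil$. The *interaction design* is the law $\mu$ of the vector $X$ of all products of between $1$ and $D$ distinct coordinates of $Z$. Its dimension satisfies

$$
k\le(m+1)^D=\exp\{O(\sqrt m\log m)\}.
$$

**Theorem 3.** (Size of the loss). *Suppose a family has $N$ nuisance parameters on $\mathcal P^{\rm b}_\mu$.*

*(a) In the logistic setting with the interaction design, if $N^2\le\epsilon^32^m$, then some $P\in\mathcal P^{\rm b}_\mu$ satisfies*

$$
\sigma^2_P(1)\ge\operatorname{Var}\{Y(1)\}/\rho\qquad\text{and}\qquad
\sigma^2_{{\rm opt},P}(1)\le(\rho+12\epsilon)\,\sigma^2_P(1).
$$

*(b) In the linear-rule setting with the interaction design, if $N^2\le\epsilon^32^m$, then some $P\in\mathcal P^{\rm b}_\mu$ and $d\in\mathcal D$ satisfy*

$$
\sigma^2_P(d)\ge1/4\qquad\text{and}\qquad\sigma^2_{{\rm opt},P}(d)\le6\epsilon .
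$$

*(c) In the linear-rule setting with $X$ uniform on $\{-1,1\}^k$, if $j\le k$ is odd and $N^2\le\binom kj/(8000\,j^{3/2})$, then some $P\in\mathcal P^{\rm b}_\mu$ and $d\in\mathcal D$ satisfy*

$$
\sigma^2_P(d)\ge\sigma^2_{{\rm opt},P}(d)+1/(16j).
$$

**Remark 4.** In (a) and (b), the permitted $N$ grows faster than every power of $k$. The factor in (a) is sharp as $\epsilon\to0$. The unadjusted mean of the treated patients has asymptotic variance $\operatorname{Var}\{Y(1)\}/\rho$, which by (2) never exceeds $\sigma^2_{{\rm opt},P}(1)/\rho$. Thus, over these designs, polynomially many parameters cannot guarantee a better ratio to the benchmark than ignoring the covariates does.

If the family in (b) is improved at every rule when $Y$ is an independent fair coin, the proof shows that $d$ can be taken to be optimal in $\mathcal D$. Part (c) shows that a gap bounded away from zero remains for independent covariates whenever $N$ is polynomial in $k$.

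Global nonconvex minimization falls outside (C1), as do sieve estimators whose dimension grows with $n$ (Hirano et al., 2003). To cover such methods we restrict only their running time. For $S\subset\{1,\dots,m\}$, write $\chi_S(Z)=\prod_{i\in S}Z_i$.

**Assumption LPN.** For each $\eta\in(0,1/2)$ there is an $\alpha>1/2$ such that, for all large $m$, no randomized Boolean circuit of size at most $\exp(m^\alpha)$, given independent pairs $(Z,T)$, does both of the following:

1. It accepts with probability at least $2/3$, for every nonempty $S$, when $T$ is $\chi_S(Z)$ with its sign flipped independently with probability $\eta$.
2. It accepts with probability at most $1/3$ when $T$ is an independent fair sign.

This is an unproved subexponential hardness assumption for learning parity with noise, of the kind used in cryptography (Yu et al., 2019). For comparison, the algorithm of Blum et al. (2003) takes time $2^{O(m/\log m)}$.

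Call a sequence of estimators, indexed by $m$, *polynomial-time* if it uses $n=n_m\to\infty$ observations and is computed by randomized circuits, with $n$ and the circuit size bounded by a polynomial in $k$. Call a family *additive* if

$$
\hat V(d)+\hat V(-d)=\hat V(1)+\hat V(-1)\qquad(d\in\mathcal D). \tag{9}
$$

Rules are regarded here as functions on the finite support of $\mu$, so $-d$ is linear whenever $d$ is. The true values satisfy (9). So does every estimator $n^{-1}\sum_i\hat\Gamma_i\{d(X_i)\}$ whose scores $\hat\Gamma_i(\pm1)$ do not depend on the rule, including a cross-fitted AIPWE with any regression learner.

**Theorem 4.** (Polynomial-time estimators). *Suppose Assumption LPN holds, and let $\mu$ be the interaction design with $\epsilon$ fixed.*

*(a) In the logistic setting, for every polynomial-time estimator and all large $m$, some $P\in\mathcal P^{\rm b}_\mu$ satisfies*

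$$
nE\{\hat V(1)-V_P(1)\}^2\ge\frac{1-\epsilon}{4\rho}\qquad\text{and}\qquad
\sigma^2_{{\rm opt},P}(1)\le\frac{\rho+12\epsilon}{4\rho}.
$$

*(b) In the linear-rule setting, for every additive family in which $\hat V(1)$ and $\hat V(-1)$ are polynomial-time, and all large $m$, some $P\in\mathcal P^{\rm b}_\mu$ and $d\in\mathcal D$ satisfy*

$$
nE\{\hat V(d)-V_P(d)\}^2\ge\frac{1-\epsilon}{4}\qquad\text{and}\qquad
\sigma^2_{{\rm opt},P}(d)\le6\epsilon .
$$

Neither regularity nor unbiasedness is assumed. Theorems 3 and 4 are proved in Appendices C and D.

**Remark 5.** These losses are not caused by a shortage of data. In (a), suppose $n/k\to\infty$. Minimize the mean squared error of the logistic model globally, to within $1/n$, among the treated patients in the first $\lceil\sqrt{nk}\rceil$ observations. Then compute the AIPWE on the rest. The logistic class has VC-subgraph dimension $O(k)$, so (2) and the uniform law of large numbers give a normalized mean squared error of $\sigma^2_{{\rm opt},P}(1)+o(1)$, uniformly in $P$.

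In (b), the estimator of Pan and Zhao attains $\sigma^2_{{\rm opt},P}(d)+o(1)$ uniformly and is fast at any given rule. It escapes the bound because it violates (9). Under Assumption LPN, any polynomial-time estimator with its precision must do the same.

## 5 Discussion

For uniquely solvable estimating equations, the improved property costs exactly $\dim\mathcal H$ nuisance parameters. A linear model fitted separately at each rule, as in the numerical work of Pan and Zhao, is a case in which this cost is small. It becomes that of a saturated model once the inverse link is nonpolynomial or one fit must serve all linear rules. A single decision is a special case of a sequence of decisions, so the same limits constrain the multi-stage extension that they propose.

Our bounds are worst-case statements about the precision of estimated values. They do not bound the regret of the selected rule, and they leave room for large gains under favorable covariate laws. We have not determined whether the range of $N$ in Theorem 3(a) and (b) can be made exponential in $k$. Nor have we determined the exact count when double robustness is also required at several rules; for linear models, Remark 2 places it between $r$ and $r+p$.

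## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Take $\psi(O;\lambda)=\{I(A=1)-\pi_\lambda(1,X)\}b(X)$, and let $G_d(O;\lambda)$ be the summand in (4). The mean of $\psi$ is the gradient of a strictly concave function and vanishes at $\lambda=0$, which gives (C1). Since $b$ is bounded,

$$
\hat\lambda=\Sigma^{-1}\mathbb P_n(Wb)+o_P(n^{-1/2}),\qquad \Sigma_{ij}=\langle b_i,b_j\rangle .
$$

At $\lambda=0$ we have $\partial\pi_\lambda(a,x)/\partial\lambda=a\,e(1-e)b$, and hence

$$
\partial E\,G_d(O;\lambda)/\partial\lambda_i=-\langle b_i,\,u_{d,P}-u_{d,\bar\beta}\rangle .
$$

The second derivatives of $G_d$ are bounded near zero. A Taylor expansion therefore gives an influence function of the form required in (C2). It also has the form (3), with

$$
\tilde u_{d,P}=u_{d,\bar\beta}+\Pi_{\mathcal H}(u_{d,P}-u_{d,\bar\beta}),
$$

where $\Pi_{\mathcal H}$ is the orthogonal projection for $\langle\cdot,\cdot\rangle$. So the estimator is regular. The function $\tilde u_{d,P}$ is the point of $u_{d,\bar\beta}+\mathcal H$ nearest to $u_{d,P}$. This affine space contains every $u_{d,\beta}$, so (1) completes the proof. ∎

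**Proof of Lemma 2.** Put $\omega=\xi\,\kappa(X,A)A\pi(A,X)/B$, which is a function of $O$. Then $dP_h/dP_0=1+\omega h(X)\in(0,2)$, so the two laws have the same null sets.

Write $\theta_0=\theta_{P_0}$, and let $\Psi\subset L^1(P_0)$ be the span of the components of $\psi(O;\theta_0)$. Define

$$
\mathcal U=\{u\in L^2(\mu):Wu(X)\in\Psi\}.
$$

The map $u\mapsto Wu$ is injective. We can therefore write $\Psi=W\mathcal U\oplus\operatorname{span}(f_1,\dots,f_q)$ with $\dim\mathcal U+q\le N$. Set

$$
\ell_i(x)=\frac{E_{P_0}(f_i\,\omega\mid X=x)}{e(x)\{1-e(x)\}},\qquad
L=\mathcal U+\operatorname{span}(\ell_1,\dots,\ell_q).
$$

Let $h$ be admissible and orthogonal to $L$. Every element of $W\mathcal U$ has mean zero under $P_h$, because the law of $(X,A)$ has not changed. Also $E_{P_h}f_i=E_{P_0}f_i+\langle h,\ell_i\rangle=0$. Thus $E_{P_h}\psi(O;\theta_0)=0$, and (C1) gives $\theta_{P_h}=\theta_0$.

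By (C2) and (3), for both $P=P_0$ and $P=P_h$,

$$
G_d(O;\theta_0)+c_{d,P}^\top\psi(O;\theta_0)=U_d-W\tilde u_{d,P}(X)\quad\text{almost surely}.
$$

Subtracting the two identities shows that $v=\tilde u_{d,P_h}-\tilde u_{d,P_0}$ belongs to $\mathcal U$. Hence $\langle v,h\rangle=0$. By (6),

$$
\|\tilde u_{d,P_h}-u_{d,P_h}\|^2=\|z_d+v-h\|^2=\|z_d+v\|^2-2\langle z_d,h\rangle+\|h\|^2 .
$$

Dropping the first term and applying (1) gives (7). ∎

## Appendix B: Proofs for Section 3

**Proof of Theorem 1.** Sufficiency follows from Lemma 1, since redundant parameters can always be added.

For necessity, suppose a family with $N<\dim\mathcal H$ parameters is improved everywhere. Fix $\bar\beta$ and choose $N+1$ linearly independent functions

$$
v_i=u_{d_i,\beta_i}-u_{d_i,\bar\beta},\qquad i=0,\dots,N .
$$

On their span, $\nu(h)=\max_i|\langle h,v_i\rangle|/\|v_i\|^2$ is a norm. The span is finite-dimensional and the $v_i$ are bounded, so there is a $B$ such that $\sup|h|<B$ whenever $\nu(h)=1$.

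Use this $B$ in (5), with $Q_*=Q(\cdot,\cdot;\bar\beta)$ and $\kappa\equiv1$. The working model is correct under $P_0$. The improved property and (1) therefore force $z_d=0$ for every $d$.

Let $L$ be given by Lemma 2. Since $\dim L\le N$, the span of the $v_i$ contains a nonzero $h$ orthogonal to $L$. Scale $h$ and choose its sign so that $\nu(h)=1$ and $\langle h,v_i\rangle=\|v_i\|^2$ for some $i$. Then $h$ is admissible. By (1), (6) and (7),

$$
\begin{aligned}
\sigma^2_{{\rm opt},P_h}(d_i)-\sigma^2_{{\rm eff},P_h}(d_i)
&\le\|v_i-h\|^2=\|h\|^2-\|v_i\|^2\\
&<\|h\|^2\le\sigma^2_{P_h}(d_i)-\sigma^2_{{\rm eff},P_h}(d_i).
\end{aligned}
$$

The family is not improved at $(P_h,d_i)$, a contradiction. ∎

**Proof of Corollary 1.** It suffices to show that $\mathcal H$ is dense in $L^2(\mu)$, which has dimension $J$.

(a) The space $e\mathcal H$ contains the constants, because $F$ is not constant. It therefore contains every function $F(\beta_0+\beta_1^\top x)$. For continuous nonpolynomial $F$, the span of these functions is uniformly dense in the continuous functions on any compact set (Leshno et al., 1993). Since $e$ is bounded away from zero, $\mathcal H$ is dense.

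(b) The space $\mathcal H$ contains $d(x)/\pi\{d(x),x\}$ for every linear rule $d$. Subtracting the member with $d\equiv-1$ gives $I\{d(x)=1\}/\{e(1-e)\}$. If $f$ is orthogonal to $\mathcal H$, the signed measure $f\,d\mu$ thus vanishes on all halfspaces. By the Cramér–Wold theorem, $f=0$. ∎

**Proof of Theorem 2.** Put mass $\mu_i\propto10^{-i}$ at $x_i=\delta^{2(J-i)}$ for $i=1,\dots,J$, where $\delta\in(0,1)$ is chosen below. The working model contains $q_j(x)=\operatorname{expit}\{-x/(\delta x_j)\}$. As $\delta\to0$, $q_j(x_i)$ tends to $1/2$ for $i<j$ and to $0$ for $i\ge j$. Uniformly over $g\in[-0.4,0.4]^J$, therefore,

$$
R_j(g):=\sum_i\mu_i\left[g_i^2-\{1/2+g_i-q_j(x_i)\}^2\right]\ \longrightarrow\ \sum_{i\ge j}\mu_i(-g_i-1/4).
$$

If $g_j=-0.4$, the limit is at least $\mu_j(0.15-0.65/9)>0.07\mu_j$. Fix $\delta$ so small that $R_j(g)>0$ for every $j$ and every $g$ in this cube with $g_j=-0.4$.

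Suppose an estimator with $N<J$ parameters is improved throughout $\mathcal P^{\rm b}_\mu$. In (5), take $Q_*=B=1/2$ and $\kappa=I(a=1)$. All the laws $P_h$ then lie in $\mathcal P^{\rm b}_\mu$. The model is correct under $P_0$, so $z_1=0$.

Choose a nonzero $g$ orthogonal to the space $L$ of Lemma 2. Scale it and choose its sign so that $\max_i|g_i|=0.4$ and $g_j=-0.4$ for some $j$. Then $h=g/\rho$ is admissible and $Q_{P_h}(x_i,1)=1/2+g_i$. By (1) and (7),

$$
\sigma^2_{P_h}(1)-\sigma^2_{{\rm opt},P_h}(1)\ge\frac{1-\rho}{\rho}R_j(g)>0,
$$

a contradiction. ∎

## Appendix C: Proof of Theorem 3

The first lemma is the parity construction of Aspnes et al. (1994). The second is an $L^1$ version of the orthogonality argument used in statistical query lower bounds (Blum et al., 1994). We include both proofs.

**Lemma 3.** *In the interaction design, for every $S$ there is an affine function $f_S$ with $P\{f_S(X)\ne\chi_S(Z)\}\le\epsilon$.*

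*Proof.* The sum $\sum_{i\in S}Z_i$ determines $\chi_S(Z)$. By Hoeffding's inequality, it lies outside $[-D,D]$ with probability at most $2e^{-D^2/(2m)}\le\epsilon$. It takes at most $D+1$ values in that interval. Interpolate $\chi_S$ at those values by a polynomial of degree at most $D$ in the sum. Since $Z_i^2=1$, this polynomial is affine in $X$. ∎

**Lemma 4.** *Let $\chi_1,\dots,\chi_M$ be orthonormal $\{-1,1\}$-valued functions on a finite probability space, and let $0<\delta<1/4$. Let $L$ be a space of functions of dimension at most $N$, where $N^2\le\delta^3M$. There are an index $i$ and a function $g$ such that $|g|<1$, $E(g\ell)=0$ for all $\ell\in L$, and $E(g\chi_i)\ge1-4\delta$.*

*Proof.* We may assume $L\ne\{0\}$. By Auerbach's lemma, $L$ has a basis of functions of unit $L^1$ norm in which every coefficient of any $\ell\in L$ is at most $\|\ell\|_1$ in absolute value. Let $\Lambda$ be the sum of the absolute values of the basis functions. Then $E\Lambda\le N$ and $|\ell|\le\Lambda\|\ell\|_1$.

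The event $K=\{\Lambda\le N/\delta\}$ has probability at least $1-\delta$, and

$$
\|I_K\ell\|_2^2\le(N/\delta)\|\ell\|_1^2\qquad(\ell\in L).
$$

Let $\Pi$ be the orthogonal projection on $\{I_K\ell:\ell\in L\}$. Bessel's inequality gives $\sum_i\|\Pi\chi_i\|_2^2\le N$, so $\|\Pi\chi_i\|_2^2\le N/M$ for some $i$. If $\|\ell\|_1\le2$, then

$$
\|\chi_i-\ell\|_1\ge E\{I_K\chi_i(\chi_i-\ell)\}\ge1-\delta-\frac{2N}{\sqrt{\delta M}}\ge1-3\delta .
$$

If $\|\ell\|_1>2$, the same bound follows from the triangle inequality. By the Hahn–Banach theorem, some $g_0$ with $|g_0|\le1$ annihilates $L$ and has $E(g_0\chi_i)\ge1-3\delta$. Take $g=(1-\delta)g_0$. ∎

**Proof of Theorem 3.** In (5), take $Q_*=B=1/2$. Use $\kappa=I(a=1)$ in part (a), and $\kappa\equiv1$ with $\rho=1/2$ in parts (b) and (c). Let $L$ be given by Lemma 2. Since $e$ is constant, orthogonality for $\langle\cdot,\cdot\rangle$ is ordinary orthogonality.

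Put $w=(1-\rho)/\rho$. Suppose $h$ is admissible and orthogonal to $L$, and $\langle z_d,h\rangle\le0$. By (7), $\sigma^2_{P_h}(d)$ is at least the variance of the AIPWE that uses the constant $1/2$. By (2), this says

$$
\sigma^2_{P_h}(d)\ge v+w/4,\qquad\text{where } v=\operatorname{Var}_{P_h}\{Y(d)\}\le1/4. \tag{10}
$$

In each part, $\tau\in\{-1,1\}$ denotes a sign chosen to make $\langle z_d,h\rangle\le0$.

(a) Apply Lemma 4 to all $2^m$ parities with $\delta=\epsilon$, obtaining $S$ and $g$. Take $h=\tau g/(2\rho)$, so that $Q_{P_h}(x,1)=\{1+\tau g(x)\}/2$. Then (10) gives $\sigma^2_{P_h}(1)\ge v(1+w)=v/\rho$.

Next, $P\{2Y(1)-1\ne\tau\chi_S\}=\{1-E(g\chi_S)\}/2\le2\epsilon$. By Lemma 3, as $t\to\infty$ the function $\operatorname{expit}\{t\tau f_S(X)\}$ converges to $Y(1)$ outside an event of probability at most $3\epsilon$. Thus (2) gives $\sigma^2_{{\rm opt},P_h}(1)\le v+3w\epsilon$. The ratio $(v+3w\epsilon)/(v+w/4)$ increases in $v$, and at $v=1/4$ it equals $\rho+12(1-\rho)\epsilon$.

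(b) Obtain $S$ and $g$ in the same way. Take $d=\operatorname{sign}(f_S)$ and $h=\tau g$. Then

$$
Q_{P_h}(x,a)=\{1+a\tau g(x)\}/2,\qquad V_{P_h}(d)=\{1+\tau E(dg)\}/2. \tag{11}
$$

Since $E(dg)\ge E(\chi_Sg)-2\epsilon\ge1-6\epsilon$, we have $v\le3\epsilon$. For the intercept-only model, (2) gives $\sigma^2_{{\rm opt},P_h}(d)=2v\le6\epsilon$, while (10) gives $\sigma^2_{P_h}(d)\ge1/4$.

If the family is improved at $P_0$ for all rules, then every $z_d$ is zero and we may take $\tau=1$. An optimal rule in $\mathcal D$ then has value at least $1-3\epsilon$, so both bounds hold at that rule. This proves the claim in Remark 4.

(c) Apply Lemma 4 to the $\binom kj$ parities of $X$ of order $j$, with $\delta=1/(20\sqrt j)$. Take $d(x)=\operatorname{sign}(\sum_{i\in S}x_i)$ and $h=\tau g$.

Condition on all but one coordinate in $S$. The conditional mean of $d\chi_S$ is $(-1)^{(j-1)/2}$ if those coordinates sum to zero, and is zero otherwise. Hence

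$$
|E(d\chi_S)|=\binom{j-1}{(j-1)/2}2^{1-j}\ge(2j)^{-1/2}.
$$

Since $\|g-\chi_S\|_1=1-E(g\chi_S)\le4\delta$, it follows that $|E(dg)|\ge1/(2\sqrt j)$. By (10) and (11),

$$
\sigma^2_{P_h}(d)-\sigma^2_{{\rm opt},P_h}(d)\ge\frac14-v=\Big\{V_{P_h}(d)-\frac12\Big\}^2\ge\frac1{16j}.\qquad∎
$$

## Appendix D: Proof of Theorem 4

We use Assumption LPN with $\eta=\epsilon$. Call its two alternatives the *parity case* and the *null case*.

*Simulating a trial.* Fix $|t|\le\epsilon/2$. From a pair $(Z,T)$, compute $X$ and draw $A$ with the known propensity score. Then draw $Y\in\{0,1\}$ with success probability

$$
\tfrac12+t+\tfrac12(1-\epsilon)AT,
$$

except that in part (a), $Y$ is a fair coin when $A=-1$. In the parity case this defines a law $P_{S,t}\in\mathcal P^{\rm b}_\mu$.

Because $ET=0$, in part (a) we have $V(1)=1/2+t$. In part (b) we have $\{V(d)+V(-d)\}/2=1/2+t$ for every $d$.

*The benchmark is small.* Consider $a=1$ in part (a), and either $a$ in part (b). Under $P_{S,t}$, the event $2Y(a)-1\ne aT$ has conditional probability at most $\epsilon$ given $(Z,T)$. The events $T\ne\chi_S$ and $\chi_S\ne f_S$ each have probability at most $\epsilon$.

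As in Appendix C, part (a) therefore has

$$
\sigma^2_{\rm opt}(1)\le\frac14+\frac{3\epsilon(1-\rho)}{\rho}\le\frac{\rho+12\epsilon}{4\rho}.
$$

In part (b), the rule $d_S=\operatorname{sign}(f_S)$ has $V(d_S)\ge1-3\epsilon$ and $V(-d_S)\le3\epsilon$. Hence $\sigma^2_{\rm opt}(\pm d_S)\le6\epsilon$.

*The risk in the null case.* Let $\hat M$ be $\hat V(1)$ in part (a) and $\{\hat V(1)+\hat V(-1)\}/2$ in part (b), truncated to $[0,1]$. Truncation does not increase the distance to $1/2+t$. Put $\rho'=\rho$ in part (a) and $\rho'=1$ in part (b).

In the null case, one observation has Fisher information $\rho'/(1/4-t^2)\le4\rho'/(1-\epsilon^2)$ for $t$. Fix a smooth prior on $[-\epsilon/2,\epsilon/2]$ that vanishes at the endpoints and has finite Fisher information $C_\epsilon$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk of any estimator below by

$$
\{4n\rho'/(1-\epsilon^2)+C_\epsilon\}^{-1}.
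$$

Write $r_0=(1-\epsilon)/(4\rho')$ and $\gamma=(\epsilon-\epsilon^2)/(8\rho')>0$. For all large $m$, there is thus a $t_m$ at which the null case has

$$
nE(\hat M-1/2-t_m)^2\ge r_0+\gamma .
$$

*The reduction.* Suppose that, for infinitely many $m$, this normalized risk is below $r_0$ under $P_{S,t_m}$ for every nonempty $S$. From $n^4$ pairs, simulate $n^3$ independent trials of size $n$ with $t=t_m$. Average $n(\hat M-1/2-t_m)^2$ over the trials, and accept if the average is below $r_0+\gamma/2$.

Each term lies in $[0,n]$, so the average has variance at most $1/n$. By Chebyshev's inequality, both error probabilities tend to zero, uniformly in $S$. Rounding $t_m$, the threshold and the coin probabilities to $O(\log n)$ bits changes the law of the simulated data by $o(1)$ in total variation, and changes the statistic and threshold by $o(1)$.

The resulting circuit has size polynomial in $k$, which is $\exp\{O(\sqrt m\log m)\}$. This contradicts Assumption LPN. Hence, for all large $m$, some nonempty $S$ satisfies

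$$
nE_{P_{S,t_m}}(\hat M-1/2-t_m)^2\ge r_0 .
$$

This proves (a). In part (b), additivity shows that the error of $\hat M$ before truncation is the average of the errors of $\hat V(d_S)$ and $\hat V(-d_S)$. By convexity of the square, one of these two rules has normalized risk at least $r_0=(1-\epsilon)/4$. ∎
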